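# Proximal Recursion on a Diffusing Point Cloud Converges Where a Static Cloud Freezes

Claude

*Autonomous unpublished manuscript*

### Density-capped nonlinear diffusions on the torus in dimension $n\ge3$

**Abstract.** We study the Wasserstein proximal recursion, without entropic regularization, on a cloud of $N$ points that takes one Brownian step per time step $h$. The cloud is driftless and uniformly distributed on the torus of dimension $n\ge3$. We treat every convex internal energy with a finite density cap, together with $C^2$ drift and interaction potentials. Given consistent initial weights, the recursion converges with a rate to any weak solution whose pressure lies in $L^2_tH^1_x$, provided $N\ge h^{-a}$ for some $a>n/2+1$. This covers crowd motion and bounded solutions of the Fokker–Planck and porous medium equations. For the last two, the weights converge in mean to the density values. On a static cloud, the recursion without interaction freezes whenever $N\ll h^{-n}$. If the cloud takes somewhat longer steps, then $h^{-n/2}$ points suffice up to logarithms, and this exponent is optimal for the Fokker–Planck weights. For the linear Fokker–Planck equation with a smooth potential and no cap, about $h^{-(n+2)}$ points give smooth observables to accuracy $O(h)$, whereas a static cloud needs order $h^{-2n}$.

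## I. Introduction

Propagating a probability density function (PDF) through a diffusive system often comes down to an initial value problem of the form

$$\frac{\partial\rho}{\partial t}=\Delta p+\nabla\cdot\big(\rho\,\nabla(\psi+V*\rho)\big),\qquad \rho(0)=\rho_0, \tag{1}$$

where $\psi$ is a drift potential, $V$ is an interaction potential, and $p$ is a pressure. The choice $p=\beta^{-1}\rho$, $V=0$ gives the Fokker–Planck–Kolmogorov (FPK) equation, and $p=\rho^m$ gives the porous medium equation. If $p$ is the multiplier of a constraint $\rho\le M$, one obtains the crowd motion model of [4]. These equations can be discretized in time by the Jordan–Kinderlehrer–Otto (JKO) proximal recursion [2], [3],

$$\varrho_k=\arg\min_\varrho\ \tfrac12W_2^2(\varrho_{k-1},\varrho)+h\,F(\varrho), \tag{2}$$

where $F$ is the corresponding free energy.

Caluya and Halder [1] proposed to carry out (2) on a weighted point cloud. The $N$ locations follow the Euler–Maruyama scheme, and the weights solve a transport problem between two successive clouds. They regularized this problem and showed that the resulting inner iteration is contractive. That result concerns a single step. It leaves open whether the weights approximate the solution of (1).

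There is reason to doubt it unless $N$ is very large. On a fixed grid, Hraivoronska and Santambrogio [5] proved convergence for nonlinear diffusion and crowd motion when the spacing is $o(h)$, that is, when $N\gg h^{-n}$. They also showed that this condition is sharp: on a coarser grid, a jump costs more than it gains and the mass stays in place. A moving cloud with $N\ll h^{-n}$ has the opposite difficulty. Mass is forced to jump a distance of about $N^{-1/n}\gg h$ at every step. The discrete velocities then diverge, so energy–dissipation arguments [5] and the summation of one-step errors [6] do not apply. Entropic regularization [7] is one alternative, but it adds diffusion of its own [8]. Lagrangian schemes [9]–[11] are another, and they let the computed solution drive the points.

In this paper, we show that Brownian motion of the cloud, independent of the solution, is enough to restore convergence. We work on the torus with $n\ge3$ and consistent initial weights.

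- For convex internal energies with a finite density cap, and weak solutions with $p\in L^2_tH^1_x$, the recursion converges once $N\ge h^{-a}$ with $a>n/2+1$ (Theorem 2, Corollary 3). A static cloud without interaction is frozen for every $a<n$ (Theorem 5).
- With longer but still vanishing Brownian steps, $h^{-n/2}$ points suffice up to logarithms. For the FPK weights, this exponent cannot be lowered (Theorem 6).
- For the uncapped FPK recursion with smooth $\psi$, smooth observables are first-order accurate with $h^{-(n+2)}\log(1/h)$ points (Theorem 4). A static cloud needs order $h^{-2n}$.

Our scheme differs from the algorithm in [1] in two respects. It is unregularized. Also, the cloud is uniform and receives only the noise part of the Euler–Maruyama step, so that masses are proportional to PDF values. The drift acts through the energy.

The main difficulty is that an atomic measure on a given cloud cannot be varied by a smooth displacement, so the usual optimality condition for (2) is lost. We recover it in expectation by integrating by parts in the positions of the points. The pressure then appears as the cost of deleting one point, in the spirit of Widom's insertion method [12]. Since successive clouds are strongly dependent, this creates a spurious force of size $h^{-1/2}$. We cancel most of it by exchanging the parents of two points, an exchangeable-pair argument in the sense of Stein [13]. A leave-one-out argument, as in [14], admits test functions that depend on the solution. This allows us to use the classical $H^{-1}$ monotonicity of nonlinear diffusion [15].

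## II. Preliminaries

Let $\mathbb T=\mathbb R^n/\mathbb Z^n$ with $n\ge3$. For $x,y\in\mathbb T$, the vector $x-y$ is a shortest representative. We write $W_1,W_2$ for the Wasserstein distances on $\mathbb T$, and assume $\psi,V\in C^2(\mathbb T)$.

**Definition 1 (Internal energy and pressure).** We consider two kinds of energy density $U$, each extended by $+\infty$ outside its domain.

- **(A)** $U$ is convex and continuous on $[0,M]$, with $U(0)=0$ and $1<M<\infty$.
- **(B)** $U(\rho)=\beta^{-1}\rho\log\rho$ on $[0,\infty)$, and $M=\infty$.

With $U^*$ the Legendre–Fenchel transform, the *pressure graph* is

$$\mathcal P:=\{(\rho,U^*(\zeta)):\zeta\in\partial U(\rho)\}\cup\{(0,0)\}.$$

We fix $\lambda\ge0$ and $m\ge1$ such that

$$p-p'\ge\lambda(\rho-\rho')^m\quad\text{whenever }(\rho,p),(\rho',p')\in\mathcal P\text{ and }\rho>\rho'. \tag{3}$$

Since $U^*$ is nonnegative and nondecreasing, (3) always holds with $\lambda=0$. The entropy, capped or not, allows $\lambda=\beta^{-1}$ and $m=1$. The capped porous medium energy $\rho^m/(m-1)$ allows $\lambda=1$. Crowd motion corresponds to $U=0$ on $[0,M]$.

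**Definition 2 (Weak solution).** In case (A), a weak solution is a pair $\rho\in C([0,T];H^{-1})$, $p\in L^2(0,T;H^1)$ satisfying (1) in distributions, such that each $\rho(t)$ is a PDF and $(\rho,p)\in\mathcal P$ almost everywhere.

A bounded FPK or porous medium solution with this regularity is a weak solution for every cap $M>\sup\rho$.

We use the following matching theorem, which goes back to Shor and Yukich.

**Proposition 1** [16, Theorem 1.1]. *Let $x^1,\dots,x^N$ be independent and uniform on $\mathbb T$, and let $A>0$. With probability at least $1-C_AN^{-A}$, there is a partition of $\mathbb T$ into cells $Q^i$ of volume $1/N$, with $Q^i$ contained in the ball of radius $C_A(\log N/N)^{1/n}$ about $x^i$.*

*Notations.* For numbers $z^1,\dots,z^N$, we put $\overline z:=N^{-1}\sum_iz^i$. The density of $\mathcal N(0,\alpha I_n)$ is $g_\alpha$. Constants $c,C>0$ may depend on the fixed data, but never on $N$, $h$, the time index $k$, or the step length $s$ introduced below. The Bernstein, Rosenthal and Efron–Stein inequalities can be found in [18].

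## III. JKO Recursion on a Diffusing Cloud

Let $N\ge2$, $h\in(0,\frac12]$, $s\in(0,1]$ and $K=\lfloor T/h\rfloor$. The points $x_0^i$ are independent and uniform, and

$$x_k^i=x_{k-1}^i+s\,a_k^i \pmod{\mathbb Z^n},$$

with independent standard Gaussian vectors $a_k^i$. The Euler–Maruyama step length is $s=\sqrt{2h/\beta}$. At step $k$, the *past* is the $\sigma$-algebra generated by the clouds up to step $k-1$.

The weights $\varrho_k^i\ge0$ have mean one, and we set $\nu_k:=N^{-1}\sum_i\varrho_k^i\delta_{x_k^i}$. Let $\psi_k:=\psi+V*\nu_{k-1}$, and let $L$ be a common Lipschitz bound for these functions. The new weights solve

$$J:=\min_{\pi\ge0}\ \sum_{j,i}\pi_{ji}\Big(\tfrac12|x_k^i-x_{k-1}^j|^2+h\psi_k(x_k^i)\Big)+\frac hN\sum_iU(\varrho^i), \tag{4}$$

subject to $N\sum_i\pi_{ji}=\varrho_{k-1}^j$, where $\varrho^i:=N\sum_j\pi_{ji}$. If the optimal weight vector is not unique, we take the one of least Euclidean norm. In case (B) with $V=0$, this is the unregularized problem of [1, Section IV], up to an additive constant and with $\psi$ evaluated on the new cloud.

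The initial weights are functions of the initial cloud. They are bounded by a constant, which is $M$ in case (A). We put

$$E_0:=\mathbb E\,W_1(\nu_0,\rho_0).$$

Fix $\gamma>0$. Our estimates involve the parameters

$$\eta:=h+\Big(\frac{\log N}{Nh^{n/2}}\Big)^{\frac2{n+4}},\qquad \kappa:=\frac{N^\gamma}{\sqrt{Ns^{n+2}}},\qquad r:=\sqrt{h\eta}.$$

These definitions give

$$h\le r\le\eta,\qquad \frac{\log N}{Nr^n}\le\eta^2. \tag{5}$$

By Proposition 1, averaging a bounded $\rho_0$ over the cells $Q^i$ gives initial weights with $E_0\le C\eta$.

The length $r$ is used only in the analysis. Let $\phi$ be a fixed smooth even PDF, rescaled to be supported in the ball of radius $r/2$, and put $\chi:=\phi*\phi$.

## IV. Main Results

The left-hand sides in Theorems 2 and 4 are bounded by constants. In proving them we may therefore assume that $\eta+\kappa$ is small, and we do so throughout this section. Then $N$ is large, $h\ge1/N$, and $Ns^n\ge1$.

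### A. Conditions for Optimality

Fix $k$, and abbreviate $x^i=x_k^i$, $y^j=x_{k-1}^j$, $a^i=a_k^i$, $\varrho^i=\varrho_k^i$. Let $\pi$ be an optimal plan with these weights, and put $w_k^2:=\sum\pi_{ji}|x^i-y^j|^2$. Sources of zero mass are omitted from (4).

Spreading every source evenly over the new cloud gives a feasible point in the relative interior of the domain. Hence multipliers $v_j$ for the constraints in (4) exist. Setting

$$\zeta(x):=\max_j\frac{v_j-\frac12|x-y^j|^2}{h}-\psi_k(x),$$

and minimizing the Lagrangian, we obtain

$$J=\frac1N\sum_j\varrho_{k-1}^jv_j-\frac hN\sum_iU^*(\zeta(x^i)),\qquad \zeta(x^i)\in\partial U(\varrho^i). \tag{6}$$

Moreover, if $\pi_{ji}>0$, then $j$ attains the maximum at $x^i$. In that case, for all $x$,

$$\zeta(x)\ge\zeta(x^i)+\frac{|x^i-y^j|^2-|x-y^j|^2}{2h}-L|x-x^i|. \tag{7}$$

Relations (6) and (7) need no smallness assumption.

Let $J_i$ and $\nu^{(i)}$ be the optimal value and the resulting measure when the constraint $\varrho^i=0$ is added to (4). Neither depends on $x^i$. Define

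$$P^i:=\frac Nh(J_i-J)\ge0,\qquad e^i:=\frac Nh\sum_j\pi_{ji}\Big(r|x^i-y^j|+\frac{r^2}2+hLr\Big).$$

The first lemma shows that the deletion cost $P^i$ behaves like a pressure.

**Lemma 1.**

(a) *The measure $|\nu^{(i)}-\nu_k|$ has mass $2\varrho^i/N$.*

(b) *The numbers $p^i:=U^*(\zeta(x^i))$ satisfy $(\varrho^i,p^i)\in\mathcal P$, and $P^i\ge p^i\ge p^l-e^l$ whenever $|x^i-x^l|\le r$.*

(c) *If $\zeta'\in\partial U(\rho')$ and $\sum_{l\ne i,\ |x^l-x^i|\le r}(\rho'-\varrho^l)_+\ge\varrho^i$, then $P^i\le U^*(\zeta')+e^i$.*

*Proof.* (a) This is the substitutes property of network flows [17]. Suppose first that $U$ is strictly convex, and let $\pi',\varrho'$ be optimal after deleting $x^i$. Draw an arc from source $j$ to point $l$ if $\pi_{jl}>\pi'_{jl}$, and the reverse arc if $\pi_{jl}<\pi'_{jl}$.

Assume that $\varrho'^l<\varrho^l$ for some $l\ne i$. Flow decomposition gives a directed path to $l$ from a point $l'$ with $\varrho^{l'}<\varrho'^{l'}$. It avoids $i$, which has no outgoing arc. Subtract a small flow along this path from $\pi$ and add it to $\pi'$. Both plans stay feasible, and the sum of their linear costs is unchanged. The sum of their internal energies strictly decreases, a contradiction.

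Thus $\varrho'^l\ge\varrho^l$ for all $l\ne i$, which proves (a). For general $U$, apply this to $U(\rho)+t\rho^2$ and let $t\downarrow0$. The optimal weights converge to those of least norm.

(b) Weak duality for the deleted problem, with the same $v_j$, gives $J_i\ge J+hp^i/N$. Next, apply (7) at $x^l$ with $x=x^i$, multiply by $N\pi_{jl}$, and sum over $j$. This gives $\varrho^l(\zeta(x^i)-\zeta(x^l))\ge-e^l$. Hence

$$p^i\ge\varrho^l\zeta(x^i)-U(\varrho^l)\ge p^l-e^l.$$

(c) For the neighbors $l$, choose $0\le t_l\le(\rho'-\varrho^l)_+$ with sum $\varrho^i$. Redirect the mass arriving at $x^i$ to these neighbors in proportion to $t_l$. The linear cost rises by at most $he^i/N$, and $U(\varrho^l+t_l)-U(\varrho^l)\le\zeta't_l$. Therefore $P^i\le e^i+\zeta'\varrho^i-U(\varrho^i)\le e^i+U^*(\zeta')$. ∎

Gaussian integration by parts in $x^i$ produces the factor $a^i/s$, which is large. The next lemma replaces it by a small one, using the fact that (4) does not depend on the labels of the new points.

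**Lemma 2.** *For each $q\ge2$ there are random vectors $d^i$ with*

$$\mathbb E|d^i|^q\le C_q\,(Ns^{n+2})^{-q/2} \tag{8}$$

*and the following property. Let $\Phi(x;S)$ be a bounded vector field, uniformly Lipschitz in $x$, that depends measurably on the past and on an unordered set $S$ of $N-1$ points. With $\Phi_i:=\Phi(\,\cdot\,;\{x^l\}_{l\ne i})$,*

$$\mathbb E\sum_i(\nabla\cdot\Phi_i)(x^i)=\mathbb E\sum_id^i\cdot\Phi_i(x^i). \tag{9}$$

*Proof.* Gaussian integration by parts gives (9) with $a^i/s$ in place of $d^i$. We subtract from $a^i$ a term that contributes nothing to (9). Let $\alpha:=1/(4q)$, and define

$$\theta(a,b,z):=\frac z\alpha\,\frac{g_\alpha(z)\,g_{1-\alpha}(a-z)\,g_1(b+z)}{g_1(a)\,g_1(b)},$$

$$\Theta^{ij}:=(2s)^{-n}\sum_{z:\ 2sz\,\in\,y^j-y^i+\mathbb Z^n}\theta(a^i,a^j,z),\qquad d^i:=\frac1s\Big(a^i-\frac1{N-1}\sum_{j\ne i}\Theta^{ij}\Big).$$

Condition on the past and fix $(i,j,z)$. The substitution

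$$\tilde a^i=a^j+2z,\qquad \tilde a^j=a^i-2z$$

preserves Lebesgue measure and exchanges the positions $x^i$ and $x^j$. It therefore turns $\Phi_i(x^i)$ into $\Phi_j(x^j)$. Since $a^i-z=\tilde a^j+z$ and $a^j+z=\tilde a^i-z$,

$$g_1(a^i)g_1(a^j)\,\theta(a^i,a^j,z)=-g_1(\tilde a^j)g_1(\tilde a^i)\,\theta(\tilde a^j,\tilde a^i,-z).$$

Thus the terms $(i,j,z)$ and $(j,i,-z)$ cancel in the absolutely convergent sum $\sum_{i\ne j}\mathbb E\,\Theta^{ij}\cdot\Phi_i(x^i)$. This proves (9).

To prove (8), condition only on $y^i$ and $a^i=a$. The other $y^j$ are independent and uniform, so the $\Theta^{ij}$, $j\ne i$, are independent and identically distributed. From the identity $g_\alpha(z)g_{1-\alpha}(a-z)/g_1(a)=g_{\alpha(1-\alpha)}(z-\alpha a)$, their mean is

$$\int\frac z\alpha\,g_{\alpha(1-\alpha)}(z-\alpha a)\,dz=a.$$

As a function of $b$, the ratio $g_1(b+z)/g_1(b)$ has $L^q(g_1)$ norm $e^{(q-1)|z|^2/2}$. Together with $|z-\alpha a|^2\ge\frac12|z|^2-\alpha^2|a|^2$, this gives

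$$\|\theta(a,\cdot,z)\|_{L^q(g_1)}\le C_q\,e^{|a|^2/(8q)}\,e^{-|z|^2/2}.$$

The sum of $e^{-|z|^2/2}$ over the admissible $z$ is at most $C$, and its mean over $y^j$ is at most $Cs^n$. Hence, for $q'\in\{2,q\}$, the conditional $q'$-th moment of $\Theta^{ij}$ is at most $C_qs^{n-nq'}e^{q'|a|^2/(8q)}$. By Rosenthal's inequality, the conditional $q$-th moment of $s\,d^i$ is at most

$$C_q\,e^{|a|^2/8}\big((Ns^n)^{-q/2}+(Ns^n)^{1-q}\big).$$

Integrating in $a$ and using $Ns^n\ge1$ proves (8). ∎

We can now state the optimality condition that replaces the Euler–Lagrange equation of (2).

**Theorem 1.** *Let $\mathsf F$ be a measurable map from probability measures into a fixed bounded subset of $C^2(\mathbb T)$, which may depend on the past. Put $f:=\mathsf F(\nu_k)$ and $f_i:=\mathsf F(\nu^{(i)})$. Then*

$$\Big|\mathbb E\Big[\int f\,d(\nu_k-\nu_{k-1})-\frac hN\sum_iP^i\Delta f(x^i)+h\int\nabla f\cdot\nabla\psi_k\,d\nu_k\Big]\Big|\le\mathbb ER,$$

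*where*

$$R:=\|\nabla^2f\|_\infty w_k^2+\frac hN\sum_i\Big(\frac{e^i}r\|\nabla(f_i-f)\|_\infty+P^i\|\Delta(f_i-f)\|_\infty+P^i|d^i|\,\|\nabla f_i\|_\infty\Big).$$

*Proof.* The value $J$ is symmetric in the new points and Lipschitz in each of them. Freezing $\pi$ and the representatives of $x^i-y^j$ gives a differentiable upper bound that touches $J$ at the current cloud. Hence, almost surely,

$$\nabla_{x^i}J=\sum_j\pi_{ji}\big(x^i-y^j+h\nabla\psi_k(x^i)\big).$$

Apply Lemma 2 to $\Phi_i=(J_i-J)\nabla f_i$, regarded as a function of $x^i$. Since $J_i$ and the function $f_i$ do not depend on $x^i$,

$$\mathbb E\sum_i\nabla f_i(x^i)\cdot\nabla_{x^i}J=\frac hN\,\mathbb E\sum_iP^i\big(\Delta f_i(x^i)-d^i\cdot\nabla f_i(x^i)\big).$$

Replace $f_i$ by $f$, using $|\nabla_{x^i}J|\le he^i/(Nr)$. Finally, by Taylor's formula, $\sum\pi_{ji}\nabla f(x^i)\cdot(x^i-y^j)$ differs from $\int f\,d(\nu_k-\nu_{k-1})$ by at most $\|\nabla^2f\|_\infty w_k^2$. ∎

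### B. A Priori Estimates

Put $\varepsilon_k:=\eta+w_k^2/h$. By (5), we have $\overline e\le C\varepsilon_k$ at step $k$.

**Lemma 3.** *Fix $A>0$, and take $q$ large enough in Lemma 2. There is an event $\Omega$, of probability at least $1-CN^{-A}$, on which the following hold at every step $k\le K$.*

(a) *The cloud has cells $Q_k^i$ as in Proposition 1, each within distance $Cr$ of $x_k^i$.*

(b) *For all $x,y$, we have $\big|N^{-1}\sum_i\chi(x-x_k^i)\chi(x_k^i-y)-(\chi*\chi)(x-y)\big|\le C\eta r^{-n}$.*

(c) $\max_i|d^i|\le\kappa$.

(d) $h\sum_{k=1}^K\varepsilon_k\le C\eta$.

*Proof.* Each cloud consists of independent uniform points, and $K\le TN$, so we may take a union bound over $k$. Part (a) follows from Proposition 1 and (5). Part (c) follows from (8) and Markov's inequality.

In (b), the summands are at most $Cr^{-2n}$ and have variance at most $Cr^{-3n}$. Bernstein's inequality and (5) give the bound on a net of mesh $N^{-C}$. The Lipschitz constants are polynomial in $N$, so the bound extends to all $x,y$.

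For (d), test (4) with $\pi_{ji}=\varrho_{k-1}^j|Q_{k-1}^j\cap Q_k^i|$. This plan moves mass by at most $Cr$. It averages the weights by a doubly stochastic matrix, so it does not increase the internal energy. With $\mathcal U_k:=N^{-1}\sum_iU(\varrho_k^i)$, we get

$$\tfrac12w_k^2+h\,\mathcal U_k\le h\,\mathcal U_{k-1}+Cr^2+hL(Cr+w_k).$$

Hence $w_k^2\le4h(\mathcal U_{k-1}-\mathcal U_k)+Cr^2$. Since $\mathcal U_0\le C$ and $\mathcal U_K\ge U(1)$, summation gives $\sum_kw_k^2\le Ch+Cr^2/h\le C\eta$. ∎

On $\Omega$, part (a) shows that every ball of radius $2r$ contains at most $CNr^n$ points. Integrating (b) over $|y-x|\le2r$ gives

$$\frac1N\sum_i\chi(x-x^i)=1+O(\eta). \tag{10}$$

Define the local averaging weights $\alpha_{il}:=\chi(x^i-x^l)/\sum_{l'}\chi(x^i-x^{l'})$, and write $\tilde z^i:=\sum_l\alpha_{il}z^l$. By (5) and (10),

$$\alpha_{il}\le C_0\eta,\qquad \sum_i\alpha_{il}\le1+C\eta. \tag{11}$$

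From now on, pathwise estimates are made on $\Omega$. Off $\Omega$, we still have $P^i\le CN/h\le CN^2$, and all random quantities below are bounded by $N^C(1+\max_i|d^i|)$. Taking $A$ large and using (8), the contribution of $\Omega^c$ to each expectation is smaller than any prescribed power of $1/N$. We absorb it without further mention.

### C. Convergence

**Theorem 2.** *Assume (A), and let $(\rho,p)$ be a weak solution of (1). Then for all $N\ge2$, $h\in(0,\frac12]$ and $s\in(0,1]$,*

$$\max_{k\le K}\mathbb E\,W_1^2(\nu_k,\rho(kh))+\lambda\sum_{k=1}^K\int_{(k-1)h}^{kh}\mathbb E\,\frac1N\sum_i\big|\varrho_k^i-(\chi*\rho(t))(x_k^i)\big|^{m+1}dt\le C\Big(E_0+\eta\log\frac1h+\kappa\Big).$$

*If $\rho$ is Lipschitz in space, uniformly in time, the local average $\chi*\rho$ may be replaced by $\rho$.*

*Proof.* We may assume that $\eta\log(1/h)+\kappa$ is small.

*Step 1: the test function.* Let $G$ be the periodic Green's function, so that $-\Delta G=\delta_0-1$, and put $\Gamma:=\chi*G$. For signed measures of zero mass, define

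$$\langle\mu,\mu'\rangle:=\int\Gamma*\mu\,d\mu',\qquad \|\mu\|^2:=\langle\mu,\mu\rangle=\|\nabla G*\phi*\mu\|_{L^2}^2.$$

Convolution with $\phi$ moves mass by at most $r/2$. Hence $W_1(\nu,\sigma)\le\|\nu-\sigma\|+r$ for probability measures $\nu,\sigma$.

Let $\sigma\le M$ be a deterministic PDF. Put $f:=\Gamma*(\nu_k-\sigma)$ and $u:=\chi*\nu_k$, so that $\Delta f=\chi*\sigma-u$. We have $|\nabla^j\Gamma(x)|\le C(|x|+r)^{2-n-j}$ for $j=1,2$, and $\nu_k$ gives mass at most $Cr^n$ to balls of radius $2r$. Therefore

$$\|u\|_\infty+\|\nabla f\|_\infty\le C,\qquad \|\nabla^2f\|_\infty\le C\log(1/h).$$

In particular, $\|\nu_k-\sigma\|^2\le CW_1(\nu_k,\sigma)$. By Lemma 1(a) and (5),

$$r^{-1}\|\nabla(f_i-f)\|_\infty+\|\Delta(f_i-f)\|_\infty\le C/(Nr^n)\le C\eta.$$

Writing $\overline P_k$ for the mean of the $P^i$ at step $k$, Theorem 1 yields

$$\begin{aligned}\frac1h\,\mathbb E\langle\nu_k-\nu_{k-1},\nu_k-\sigma\rangle\le{}&-\mathbb E\Big[\frac1N\sum_iP^i(u-\chi*\sigma)(x^i)+\int\nabla f\cdot\nabla\psi_k\,d\nu_k\Big]\\&+C\,\mathbb E\Big[\varepsilon_k\log\frac1h+(\eta+\kappa)\overline P_k\Big].\end{aligned} \tag{12}$$

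*Step 2: approximate monotonicity.* We claim that for every $i$ and every $(\rho_*,p_*)\in\mathcal P$,

$$(P^i-p_*)(u(x^i)-\rho_*)\ge\lambda|\tilde\varrho^i-\rho_*|^{m+1}-M(e^i+\tilde e^i)-C\eta(1+P^i+p_*). \tag{13}$$

By (10), $|u(x^i)-\tilde\varrho^i|\le C\eta$. It thus suffices to bound $(P^i-p_*)z$ from below, where $z:=\tilde\varrho^i-\rho_*$. Let $C_1:=2MC_0$. If $-C_1\eta\le z\le0$, the bound is immediate.

Suppose $z>0$. For each neighbor $l$ with $\varrho^l>\rho_*$, Lemma 1(b) and (3) give

$$P^i-p_*\ge\lambda(\varrho^l-\rho_*)^m-e^l.$$

Multiply by $\alpha_{il}(\varrho^l-\rho_*)_+$ and sum. With $S:=\sum_l\alpha_{il}(\varrho^l-\rho_*)_+\ge z$, Jensen's inequality gives $(P^i-p_*)S\ge\lambda S^{m+1}-M\tilde e^i$. Multiplying by $z/S\le1$ proves the claim.

Suppose $z<-C_1\eta$, and put $\rho':=\tilde\varrho^i+C_1\eta\in(0,\rho_*)$. By (11),

$$C_1\eta=\sum_l\alpha_{il}(\rho'-\varrho^l)\le C_0\eta\Big(M+\sum_{l\ne i,\ |x^l-x^i|\le r}(\rho'-\varrho^l)_+\Big).$$

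The last sum is therefore at least $M\ge\varrho^i$. Lemma 1(c) and (3) give $P^i-p_*\le e^i-\lambda(|z|-C_1\eta)^m$. Multiplying by $z<0$ completes the proof of (13).

*Step 3: a bound on the pressure.* Fix a point of $\mathcal P$ with $\rho_*=(1+M)/2$. Then (13) gives

$$P^i(u(x^i)-1)\ge(\rho_*-1-C\eta)P^i-M(e^i+\tilde e^i)-C.$$

Sum (12) over $k$ with $\sigma\equiv1$, and use

$$\sum_k\langle\nu_k-\nu_{k-1},\nu_k-1\rangle\ge-\tfrac12\|\nu_0-1\|^2\ge-C.$$

Since $\rho_*>1$ and $\eta+\kappa$ is small, the pressure terms can be collected on the left. With (11) and Lemma 3(d), we obtain

$$h\sum_k\mathbb E\,\overline P_k\le C. \tag{14}$$

*Step 4: comparison with the solution.* Let $\nu(t)$ interpolate the $\nu_k$ linearly. For $t\in((k-1)h,kh)$, put $\tau:=kh-t$, $\mu:=\nu_k-\rho(t)$ and $f:=\Gamma*\mu$. Then $\nu-\rho=\mu-\tau\dot\nu$, so

$$\frac d{dt}\frac12\|\nu-\rho\|^2\le\langle\dot\nu-\dot\rho,\mu\rangle+\frac h2\|\dot\rho\|^2-\frac\tau2\|\dot\nu\|^2. \tag{15}$$

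By (1), $\|\dot\rho\|\le C+\|p\|_{H^1}$. Apply (12) with $\sigma=\rho(t)$, and test (1) with $f$. This gives

$$\mathbb E\langle\dot\nu-\dot\rho,\mu\rangle\le\mathbb E[-I_1+I_2]+C\,\mathbb E\Big[\varepsilon_k\log\frac1h+(\eta+\kappa)\overline P_k\Big],$$

where

$$I_1:=\frac1N\sum_iP^i(u-\chi*\rho)(x^i)-\int p\,(u-\chi*\rho),$$

$$I_2:=-\int\nabla f\cdot\nabla\psi_k\,d\mu-\int\rho\,\nabla f\cdot\nabla V*(\nu_{k-1}-\rho).$$

We compare $I_1$ with

$$D:=\frac1N\sum_i\int\chi(x-x^i)\,(P^i-p(x))\,(u(x^i)-\rho(x))\,dx.$$

The terms containing $P^i$ agree. Integrating Lemma 3(b) against $\nu_k(dy)$ over $|y-x|\le2r$ gives $N^{-1}\sum_i\chi(x-x^i)u(x^i)=(\chi*u)(x)+O(\eta)$. Together with (10), this shows that

$$I_1-D=\int(\chi*p-p)(u+\rho)+O(\eta\|p\|_{L^1})=O(\eta\|p\|_{H^1}).$$

We bound $D$ from below by (13), with $(\rho_*,p_*)=(\rho(x),p(x))$. To pass from $\tilde\varrho^i$ to $\varrho^i$, note that Lemma 1(b) and (3) give $\lambda|\varrho^i-\varrho^l|^m\le e^i+e^l$ for neighbors. Hence $\lambda|\varrho^i-\tilde\varrho^i|^{m+1}\le M(e^i+\tilde e^i)$. By Jensen's inequality and (11),

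$$I_1\ge\frac{2^{-m}\lambda}N\sum_i|\varrho^i-(\chi*\rho)(x^i)|^{m+1}-C\varepsilon_k-C\eta\big(\overline P_k+\|p\|_{H^1}\big).$$

For $I_2$, put $b:=\nabla\psi_k$ and $v:=G*\phi*\mu$. Then $f=\phi*v$, $-\Delta v=\phi*\mu$, and $\|\nabla v\|_{L^2}=\|\mu\|\le C$. Since $b$ is Lipschitz and $\phi*|\mu|\le C$, we have $|\phi*(b\mu)-b\,(\phi*\mu)|\le Cr$. Therefore

$$\int\nabla f\cdot b\,d\mu=-\int(b\cdot\nabla v)\Delta v+O(r)=\int\Big(\nabla v^\top(\nabla b)\nabla v-\tfrac12|\nabla v|^2\,\nabla\cdot b\Big)+O(r).$$

This is $O(\|\mu\|^2+r)$. For the second term of $I_2$, we have $\|\nabla f\|_{L^2}\le\|\mu\|$ and

$$\|\nabla V*(\nu_{k-1}-\rho)\|_\infty\le CW_1(\nu_{k-1},\rho)\le C(\|\mu\|+r+w_k).$$

It follows that

$$I_2\le C(\|\mu\|^2+\varepsilon_k)\le C\big(\|\nu-\rho\|^2+\tau^2\|\dot\nu\|^2+\varepsilon_k\big).$$

Since $h$ is small, the term in $\dot\nu$ is absorbed by the last term of (15).

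Now integrate (15) in time and take expectations. By Lemma 3(d), (14) and $p\in L^2(0,T;H^1)$, the error terms total at most $C(\eta\log(1/h)+\kappa)$. Step 1 gives $\|\nu_0-\rho_0\|^2\le CW_1(\nu_0,\rho_0)$. Grönwall's inequality proves the estimate. The last assertion follows from $r\le\eta$. ∎

**Corollary 3.** *In the setting of Theorem 2, let $h\to0$ and $E_0\to0$. Both error terms tend to zero in each of the following regimes.*

(i) *$s=\sqrt{2h/\beta}$, and $N\ge h^{-a}$ for some fixed $a>n/2+1$.*

(ii) *$N^{-b}\le s\le1$ for some fixed $b<1/(n+2)$, and $Nh^{n/2}/(\log N)^{n/2+3}\to\infty$.*

*Proof.* In both cases $\eta\log(1/h)\to0$, and $\kappa\to0$ when $\gamma$ is small enough. ∎

For the linear equation, the cap can be dropped if we ask only for observables, and the rate improves.

**Theorem 4.** *Assume (B), $V=0$, $\psi\in C^\infty(\mathbb T)$ and $s=\sqrt{2h/\beta}\le1$. Let $\rho$ solve the FPK equation. For every $g\in C^\infty(\mathbb T)$,*

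$$\max_{k\le K}\ \mathbb E\Big|\int g\,d\nu_k-\int g\,\rho(kh)\Big|\le C(E_0+\eta+\kappa).$$

*In particular, the error is $O(h)$ if $E_0=O(h)$ and $N\ge h^{-(n+2)}\log(1/h)$.*

*Proof.* We first identify the pressure. Lemma 1(b) gives $P^i\ge\varrho^i/\beta$. Put $\rho':=(\tilde\varrho^i+C_0\eta\varrho^i)/(1-C_0\eta)$. By (11),

$$C_0\eta(\rho'+\varrho^i)=\sum_l\alpha_{il}(\rho'-\varrho^l)\le C_0\eta\Big(\rho'+\sum_{l\ne i,\ |x^l-x^i|\le r}(\rho'-\varrho^l)_+\Big).$$

So Lemma 1(c) applies and gives $P^i\le\rho'/\beta+e^i$. Averaging over $i$ with (11), we get

$$\frac1N\sum_i|P^i-\varrho^i/\beta|\le C\varepsilon_k. \tag{16}$$

Next we bound the weights. By (6), $\varrho^i=e^{\beta\zeta(x^i)-1}$. Take $j$ with $\pi_{ji}>0$. By (7), every $x^l$ within distance $\sqrt h$ of $y^j$ has $\varrho^l\ge c\varrho^i$. There are at least $cNh^{n/2}$ such points, by Lemma 3(a). Since the weights sum to $N$,

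$$\max_i\varrho^i\le Ch^{-n/2}. \tag{17}$$

It suffices to treat $k=K$, as the argument is the same for smaller indices. Let $\mathcal A:=\beta^{-1}\Delta-\nabla\psi\cdot\nabla$, $\varphi_k:=e^{(K-k)h\mathcal A}g$, and $Z_k:=\int\varphi_k\,d\nu_k$. The $\varphi_k$ are bounded in $C^4$, and $\int g\,\rho(Kh)=\int\varphi_0\,\rho_0$. The latter differs from $Z_0$ by at most $CE_0$ in mean. Moreover,

$$Z_k-Z_{k-1}=\int\varphi_k\,d(\nu_k-\nu_{k-1})-h\int\mathcal A\varphi_k\,d\nu_k+O(h^2+hw_k).$$

Let $B_k$ be the conditional mean of this increment given the past. Theorem 1 with $f=f_i=\operatorname{sign}(B_k)\varphi_k$, together with (16), gives $\mathbb E|B_k|\le Ch\,\mathbb E(\varepsilon_k+\kappa)$. Hence $\sum_k\mathbb E|B_k|\le C(\eta+\kappa)$.

Given the past, the new points are independent. The Efron–Stein inequality, Lemma 1(a) and (17) give

$$\mathbb E(Z_k-Z_{k-1}-B_k)^2\le C\,\mathbb E\sum_i(\varrho^i/N)^2\le\frac C{Nh^{n/2}}.$$

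The martingale part of $Z_K-Z_0$ therefore has $L^2$ norm at most $C(Nh^{n/2+1})^{-1/2}\le C\kappa$. This proves the estimate. If $N\ge h^{-(n+2)}\log(1/h)$, then $\eta=O(h)$, and $\gamma=1/20$ gives $\kappa=O(h)$. ∎

## V. Lower Bounds

### A. Static Clouds

We first show that the motion of the cloud is essential. The next result is an analogue for random clouds of the freezing found on grids in [5]. Its proof uses a path count familiar from Euclidean first-passage percolation [19].

**Theorem 5.** *Assume (A) or (B), and take $s=0$ and $V=0$. Let $H$ be the initial excess of $N^{-1}\sum_i\big(U(\varrho^i)+\varrho^i\psi(x^i)\big)$ over its minimum among weights of mean one. With probability at least $1-2/N$,*

$$\sup_{k\ge0}W_1(\nu_k,\nu_0)\le C\big(\sqrt{hH\log N}+hHN^{1/n}\big).$$

*In particular, the left-hand side tends to zero in probability if $N\to\infty$ and $Nh^n\to0$.*

*Proof.* Consider chains of distinct cloud points with $j$ hops, and let $S$ be the sum of the squared hop lengths. Choose $c_0$ with $\int_{\mathbb R^n}e^{-c_0|x|^2}dx=e^{-3}$. By the exponential Markov inequality, the expected number of such chains with $c_0N^{2/n}S\le j$ is at most

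$$N^{j+1}e^j\big(e^{-3}/N\big)^j=Ne^{-2j}.$$

Sum over $j\ge\log N$. With probability at least $1-2/N$, every chain then satisfies $j\le\log N+c_0N^{2/n}S$. The distance between its endpoints is at most

$$\sqrt{jS}\le\sqrt{S\log N}+CN^{1/n}S. \tag{18}$$

On a static cloud, leaving all mass in place is admissible in (4). Hence $\sum_kw_k^2\le2hH$. Glue the optimal plans into a random path on the cloud, and erase its loops. The resulting chain couples $\nu_0$ to $\nu_k$, and the mean of its $S$ is at most $2hH$. Averaging (18) proves the bound. The last assertion follows from $H\le C$. ∎

This also limits the accuracy of a static cloud. Take case (B) with $\psi=0$ and $\rho_0=1+a\cos(2\pi x_1)$, where $0<a\le\frac12$. With cell averages as initial weights, $H\le a^2/\beta$. On the event of Theorem 5, the computed mean of $\cos(2\pi x_1)$ changes by at most

$$Ca\big(\sqrt{h\log N}+ahN^{1/n}\big).$$

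The exact mean changes by at least $ca$ over a fixed time interval. Suppose $h\log N$ is small, and choose $a$ to be a small multiple of $\min\{1,N^{-1/n}/h\}$. The maximal error is then at least a constant times this minimum. Thus accuracy $O(h)$, uniformly over these initial data, requires $N\ge ch^{-2n}$. The constant in Theorem 4 is uniform over the same data.

### B. Too Few Points

We finally show that the exponent $n/2$ in Corollary 3(ii) is optimal for the FPK weights.

**Theorem 6.** *Let $U$ be the entropy, capped or not, and let $\rho$ be continuous on $\mathbb T$ with $0<\rho<M$. Fix $A\ge1$, and suppose that $Nh^{n/2}\le A$ and $N^{-1/n}/A\le s\le1$. Then for all large $N$ and all $k\ge1$,*

$$\mathbb E\,\frac1N\sum_i|\varrho_k^i-\rho(x_k^i)|\ge c.$$

*Proof.* Let $\ell:=N^{-1/n}$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. Call $x^i$ *caged* if the ball of radius $8\sqrt n\,\ell$ about it contains no old point and exactly $2n$ other new points, one within distance $\ell/(2\sqrt n)$ of each of $x^i\pm\ell\mathbf e_1,\dots,x^i\pm\ell\mathbf e_n$.

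The pairs of old and new positions are independent across particles. Given its new position, a particle has its old position outside this ball with probability at least $c$, because $s\ge\ell/A$. So $x^i$ is caged with probability at least

$$c\,N^{2n}(c\ell^n)^{2n}(1-C\ell^n)^N\ge c'.$$

Let $x^i$ be caged, and take $j$ with $\pi_{ji}>0$. Some point $x^l$ of the cage satisfies

$$(x^l-x^i)\cdot(y^j-x^i)\ge\frac{\ell\,|y^j-x^i|}{2\sqrt n}\ge4\ell^2,\qquad |x^l-x^i|^2\le2\ell^2.$$

Hence $|x^l-y^j|^2\le|x^i-y^j|^2-6\ell^2$. By (7), for large $N$,

$$\zeta(x^l)-\zeta(x^i)\ge3\ell^2/h-2L\ell\ge A^{-2/n}.$$

By (6), each weight equals $\min\{M,e^{\beta\zeta-1}\}$. Therefore $\varrho^l\ge\min\{M,e^{\beta A^{-2/n}}\varrho^i\}$.

On the other hand, $\rho(x^l)-\rho(x^i)\to0$ uniformly, and $\rho$ stays away from $0$ and $M$. The errors at $x^i$ and $x^l$ thus add up to at least a positive constant. Each point belongs to at most $2n+1$ cages, so summing over the caged points proves the claim. ∎

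## VI. Conclusions

On the torus in dimension $n\ge3$, Brownian motion of a uniform point cloud makes the unregularized proximal recursion consistent in a regime where a static cloud freezes. The mechanism is an averaged optimality condition in which the pressure is the cost of deleting a point. It applies to all density-capped convex energies, and needs neither displacement convexity nor a lower bound on the density.

The number of points remains exponential in $n$, with the exponent roughly halved in high dimension. For the Euler–Maruyama step length, we have not settled the range between $h^{-n/2}$ and $h^{-n/2-1}$ points. Clouds with drift and domains with boundary are also left open.
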